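# Optimal formulations of the recourse cost in the dual approach to two-stage robust optimization

Claude

*Autonomous unpublished manuscript*

The dual approach turns a two-stage robust problem with convex recourse into a linear one, which is then solved with linear decision rules. The outcome depends on how the convex cost is written down, because auxiliary variables and constraints create dual parameters on which the rules may depend. We ask how good the best formulation can be. We treat a Euclidean cost in $n$ adjustable variables under linear constraints, and allow every convex formulation, tractable or not, that is chosen independently of the constraint data. Its loss is the worst-case ratio to the best primal linear decision rule.

We show that, on a polytope with $p$ inequalities, a formulation with $d$ dual parameters is matched within any fixed factor above one by polynomial rules of degree $O(\ln(pd))$. Over all boxes, the known loss $\sqrt{\pi/2}$ of one linear matrix inequality is asymptotically optimal among all formulations with $d=\exp(o(\sqrt n))$. This threshold is sharp, since $d=\exp(O(\sqrt n/\epsilon))$ suffices for loss $1+\epsilon$. For budget sets with $m=n$ uncertain parameters and $d\ge (m+1)^4$, the best loss for the worst budget is $1+(\sqrt m/\ln d)^{1/3}$, up to powers of $\ln m$. For a squared Euclidean cost these factors are squared. The lower bounds need no complexity assumption.

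*Key words:* Adjustable robust optimization, duality, decision rules, extended formulations, lower bounds.

## 1. Introduction

Linear decision rules are the standard approximation for adjustable robust optimization (Ben-Tal et al., 2004). If the adjustable variables enter through a nonlinear convex function, even evaluating such a rule requires maximizing a convex function over the uncertainty set. De Ruiter et al. (2023) avoid this by dualizing twice. The convex function moves into a new uncertainty set, and the new adjustable variables appear linearly. Linear decision rules for these variables give a safe approximation, from which a primal linear decision rule can be recovered. For linear models nothing is lost relative to primal linear decision rules (Bertsimas and de Ruiter, 2016). Zhen et al. (2022) use the same dualization for uncertain conic constraints.

For nonlinear models the method leaves a choice open. A Euclidean norm can be written as one second-order cone, as many small cones, as a linear matrix inequality (LMI), or with arbitrary other convex functions. The dualized models are equivalent, but their linear decision rules are not. The choice is already visible in the preprint version of de Ruiter et al. (2023): the general theorem has one epigraph parameter for the whole objective, while the network example has one for every arc. The best formulation of a given size appears not to have been studied.

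Several lines of work come close. Leclère (2026) characterizes exactness of linear decision rules for linear recourse, and gives two descriptions of one recourse function that behave differently. For box uncertainty, the $\pi/2$ theorem of Nesterov (1998) gives a semidefinite approximation with a constant factor; see also Ben-Tal and Nemirovski (2002). Grothendieck's example shows that the constant is tight for that relaxation (Alon and Naor, 2006), and improving it is NP-hard (Briët et al., 2017). There are also strong unconditional lower bounds for linear and semidefinite formulations of combinatorial problems (Lee et al., 2015; Pelleriti and Pokutta, 2026). None of these results limits the formulations considered here, which need not be semidefinite representable or efficiently solvable.

We determine the best loss for the two most common polyhedral uncertainty sets. Our contributions are:

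1. We prove that polynomial dual rules of logarithmic degree match every formulation, on every polytope (Theorem 1). This adapts the principle that low rank forces low degree, due to Razborov (2003) and Sherstov (2011) in communication complexity.

2. For boxes, we prove that any constant improvement on the factor $\sqrt{\pi/2}$ requires $\exp(\Omega(\sqrt n))$ dual parameters, and that a number of this order suffices (Theorem 2). Below this threshold, the tractable LMI formulation is therefore asymptotically as good as any other.

3. For budget sets, we determine the trade-off between size and loss up to logarithmic factors (Theorem 3). With $m=n$ uncertain parameters, the best formulations of polynomial size lose about $m^{1/6}$ for a Euclidean cost and $m^{1/3}$ for a quadratic cost. The exponent $1/3$ also appears in the algorithm of Chan et al. (2016) for the related sparse principal component problem.

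In §2 we define formulations and reduce them to polynomial rules. In §3 we develop a lower bound for such rules, which we apply to boxes in §4 and to budget sets in §5.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ and $\mathbb S$ for the unit ball and sphere in $\mathbb R^n$, $n\ge2$. The all-one vector is $e$, and $\varphi$ is the standard normal density. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

## 2. Formulations of the recourse cost

### 2.1. Framework

We study the model

$$
\inf_{x\in\mathcal X}\ \sup_{\zeta\in\mathcal U}\ \inf_{y\in\mathbb R^n,\ s\ge0}\ \big\{f_0(x)+\|y\|\ \big|\ A(\zeta)x+B_1y+B_2s=b(\zeta)\big\}. \tag{1}
$$

Here $f_0\ge0$, the data $A(\zeta)$ and $b(\zeta)$ are affine in $\zeta$, and the inner problem is feasible for all $x\in\mathcal X$ and $\zeta\in\mathcal U$. The uncertainty set is a full-dimensional polytope

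$$
\mathcal U=\{\zeta\in\mathbb R^m:\sigma_j(\zeta)\ge0,\ j=1,\dots,p\},
$$

with nonconstant affine functions $\sigma_j$. We put $\sigma_0\equiv1$.

Suppose that $\|y\|$ is written as the value of a convex problem with auxiliary variables, with $y$ in the right-hand side of linear constraints. Under strong duality, dualizing that problem gives the following object.

**Definition 1 (Formulation).** A *formulation of dimension $d$* is a triple $\mathcal F=(\mathcal V,W,z)$, with $\mathcal V\subseteq\mathbb R^d$ convex and $W:\mathbb R^d\to\mathbb R^n$ and $z:\mathbb R^d\to\mathbb R$ affine, such that

$$
\|y\|=\sup_{v\in\mathcal V}\{W(v)^\top y-z(v)\}\qquad\forall y\in\mathbb R^n.
$$

The set $\mathcal V$ is the dual uncertainty set of de Ruiter et al. (2023), and $d$ counts its parameters.

The definition also covers nonlinear dual rules. Given any basis functions $\phi:\mathcal V\to\mathbb R^N$, the convex hull of the points $(v,\phi(v))$ gives a formulation of dimension $d+N$. Its linear rules are the rules spanned by $1$, $v$ and $\phi(v)$.

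Conversely, for bounded $\phi$, a set $\mathcal V=\operatorname{conv}\{(w,\phi(w)):w\in\mathbb S\}$ comes from a primal description. The cost is the support function of $\mathcal V$, evaluated at $(y,0)$.

**Lemma 1.** *Every formulation has $z\ge0$ on $\mathcal V$ and $W(\mathcal V)\subseteq\mathbb B$. For $0<r<1$ and $\delta>0$ there is a continuous map $v:r\mathbb B\to\mathcal V$ with $W(v(w))=w$ and $z(v(w))\le\delta$.*

*Proof.* The convex function $h(w)=\inf\{z(v):v\in\mathcal V,\ W(v)=w\}$ has conjugate $\|\cdot\|$. Its closure is therefore the indicator function of $\mathbb B$, which gives the first two claims. Moreover, $h=0$ on the interior of $\mathbb B$ (Rockafellar, 1970, Theorem 7.4 and Corollary 7.4.1). Triangulate a polytope that contains $r\mathbb B$ and lies in that interior. Choose $v(w)$ at the vertices and interpolate linearly. □

The recourse cost in (1) equals the supremum of $\xi^\top(b(\zeta)-A(\zeta)x)$ subject to $\|B_1^\top\xi\|\le1$ and $B_2^\top\xi\le0$. By Lemma 1, it also equals the supremum of $\xi^\top(b(\zeta)-A(\zeta)x)-z(v)$ over

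$$
\widehat{\mathcal V}=\{(v,\xi):v\in\mathcal V,\ B_1^\top\xi=W(v),\ B_2^\top\xi\le0\}.
$$

We now dualize over $\zeta$. The worst-case recourse cost is at most $\tau$ if and only if, for every $(v,\xi)\in\widehat{\mathcal V}$, there are $\lambda_0,\dots,\lambda_p\ge0$ with

$$
\tau+z(v)-\xi^\top(b(\zeta)-A(\zeta)x)=\sum_{j=0}^p\lambda_j\sigma_j(\zeta)\qquad\forall\zeta\in\mathbb R^m. \tag{2}
$$

This is the dualized model with its slack variables made explicit. Let $\mathrm D_{\mathcal F}$ be the infimum of $f_0(x)+\tau$ when $\lambda$ is restricted to be affine in $(v,\xi)$. Let $\mathrm{OPT}$ be the value of (1), and let $\mathrm P$ be its value when $y$ and $s$ are restricted to be affine in $\zeta$.

### 2.2. The loss of a formulation

The simplest instances of (1) have $f_0=0$ and the single constraint $y=y(\zeta)$, where

$$
y(\zeta)=t_0+\sum_{j=1}^m\zeta_jt_j,\qquad t_j\in\mathbb R^n.
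$$

For these *test instances*, both $\mathrm{OPT}$ and $\mathrm P$ equal $\omega(y)=\max_{\zeta\in\mathcal U}\|y(\zeta)\|$. A *certificate of value $\tau$* consists of affine functions $\lambda_j$, nonnegative on $\mathcal V$, with

$$
\tau+z(v)-W(v)^\top y(\zeta)=\sum_{j=0}^p\lambda_j(v)\sigma_j(\zeta)\qquad\forall v\in\mathcal V,\ \zeta\in\mathbb R^m. \tag{3}
$$

Let $\operatorname{val}_{\mathcal F}(y)$ be the infimum of such $\tau$. This is $\mathrm D_{\mathcal F}$ for the test instance.

**Definition 2 (Loss).** The *loss* of $\mathcal F$ on $\mathcal U$ is

$$
L(\mathcal F,\mathcal U)=\sup_{y(\cdot)\not\equiv0}\frac{\operatorname{val}_{\mathcal F}(y)}{\omega(y)}\ \ge 1.
$$

Thus $\mathcal F$ may be tailored to $n$ and $\mathcal U$, but not to the constraint data. The test instances determine the performance on all models.

**Proposition 1.** *Every model (1) satisfies $\mathrm{OPT}\le\mathrm D_{\mathcal F}\le L(\mathcal F,\mathcal U)\,\mathrm P$. No smaller factor is valid for all models with uncertainty set $\mathcal U$.*

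*Proof.* The first inequality holds because $\lambda$ is restricted. For the second, take a feasible $x$ with affine rules $y(\zeta)$ and $s(\zeta)$. By Farkas' lemma, $s_i=\sum_jS_{ij}\sigma_j$ with $S\ge0$. On $\widehat{\mathcal V}$ we have

$$
\xi^\top(b(\zeta)-A(\zeta)x)=W(v)^\top y(\zeta)+(B_2^\top\xi)^\top s(\zeta).
$$

If $\lambda$ satisfies (3), then the nonnegative affine functions $\lambda_j(v)-\sum_i(B_2^\top\xi)_iS_{ij}$ satisfy (2). Hence

$$
\mathrm D_{\mathcal F}\le f_0(x)+\operatorname{val}_{\mathcal F}(y)\le L(\mathcal F,\mathcal U)\big(f_0(x)+\omega(y)\big).
$$

For $y(\cdot)\equiv0$ we use the certificate $\lambda_0=z$ of value zero. The test instances prove the last claim. □

Since $\mathrm P=\mathrm{OPT}$ for test instances, our lower bounds also hold relative to the true optimum.

### 2.3. Reduction to polynomial decision rules

Let $\mathcal F_k$ be the formulation whose set $\mathcal V$ is the convex hull of the vectors of all monomials in $w\in\mathbb B$ of degrees $1,\dots,k$. Here $W$ selects $w$, and $z=0$. The dimension is at most $(n+1)^k$. A certificate consists of polynomials $\lambda_j$ of degree at most $k$, nonnegative on $\mathbb B$, with

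$$
\tau-w^\top y(\zeta)=\sum_{j=0}^p\lambda_j(w)\sigma_j(\zeta).
$$

**Theorem 1.** *For every formulation $\mathcal F$ of dimension $d$, every $0<\rho<1$ and every $k\ge1$,*

$$
L(\mathcal F_k,\mathcal U)\le\Big(\rho^{-1}+2(p+1)\sqrt{d+1}\,\rho^k\Big)L(\mathcal F,\mathcal U).
$$

*In particular, for $0<\epsilon\le1$ we have $L(\mathcal F_k,\mathcal U)\le(1+2\epsilon)L(\mathcal F,\mathcal U)$ when*

$$
k=\Big\lceil\frac2\epsilon\ln\frac{2(p+1)\sqrt{d+1}}{\epsilon}\Big\rceil. \tag{4}
$$

*Proof.* We average the certificates of all rotations of an instance, smooth the average, and truncate it.

Let $\bar\zeta$ maximize $\sum_j\ln\sigma_j$ over $\mathcal U$, and rescale so that $\sigma_j(\bar\zeta)=1$. The optimality condition gives $\sum_{j=0}^p\sigma_j\equiv p+1$.

Assume that $L(\mathcal F,\mathcal U)$ is finite. Fix $y(\cdot)\not\equiv0$ and $\tau>L(\mathcal F,\mathcal U)\omega(y)$. For every orthogonal matrix $R$, the instance $Ry(\cdot)$ has a certificate $\lambda^R$ of value $\tau$. We choose the one whose coefficient vector has least norm. This choice is Borel measurable in $R$, since the set of certificates has a closed graph and convex sections.

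Take $r$, $\delta$ and $v(\cdot)$ from Lemma 1, and put $\tau'=(\tau+\delta)/r$. For $w\in\mathbb S$ define

$$
\ell_0^R(w)=r^{-1}(\lambda_0^R+\delta-z)(v(rw)),\qquad \ell_j^R(w)=r^{-1}\lambda_j^R(v(rw)),\quad j\ge1.
$$

These functions are nonnegative, and

$$
\tau'-w^\top Ry(\zeta)=\sum_j\ell_j^R(w)\sigma_j(\zeta).
$$

Setting $\zeta=\bar\zeta$ shows that $\ell_j^R\le2\tau'$. All $\ell^R_j$ lie in one space $\mathcal L$ of dimension at most $d+1$, spanned by $1$ and the coordinates of $v(r\,\cdot)$.

Let $R$ be Haar distributed, and put $\bar\ell_j(w)=\mathbb E\,\ell_j^R(Rw)$. Then $\bar\ell_j\ge0$ and

$$
\tau'-w^\top y(\zeta)=\sum_j\bar\ell_j(w)\sigma_j(\zeta). \tag{5}
$$

Equip $\mathbb S$ with the uniform probability measure, and let $\Pi_l$ be the orthogonal projection onto spherical harmonics of degree $l$. The Poisson operator $\sum_{l\ge0}\rho^l\Pi_l$ preserves nonnegativity. Its tail $K=\sum_{l>k}\rho^l\Pi_l$ has a continuous kernel, commutes with orthogonal maps, and has norm $\rho^{k+1}$ on $L^2(\mathbb S)$.

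Write $\ell_j^R=\sum_ia_i(R)g_i$ in an orthonormal basis $(g_i)$ of $\mathcal L$. Then $\sum_ia_i(R)^2\le4\tau'^2$. For fixed $w\in\mathbb S$ the point $Rw$ is uniform on $\mathbb S$, so Cauchy–Schwarz gives

$$
|(K\bar\ell_j)(w)|=\Big|\mathbb E\sum_ia_i(R)(Kg_i)(Rw)\Big|
\le2\tau'\Big(\sum_i\|Kg_i\|_{L^2}^2\Big)^{1/2}\le2\tau'\sqrt{d+1}\,\rho^{k+1}.
$$

Hence the harmonic polynomial $q_j=\sum_{l\le k}\rho^{l-1}\Pi_l\bar\ell_j$ satisfies $q_j\ge-\gamma$ on $\mathbb S$, where $\gamma=2\tau'\sqrt{d+1}\,\rho^k$. By the minimum principle, the same holds on $\mathbb B$.

Applying $\sum_{l\le k}\rho^{l-1}\Pi_l$ to (5) gives

$$
\tau'/\rho-w^\top y(\zeta)=\sum_jq_j(w)\sigma_j(\zeta)
$$

on $\mathbb S$, and hence on $\mathbb B$, because both sides are harmonic in $w$. The polynomials $q_j+\gamma$ therefore form a certificate of value $\tau'/\rho+(p+1)\gamma$.

Let $r\to1$, $\delta\to0$ and $\tau\to L(\mathcal F,\mathcal U)\omega(y)$ to obtain the first claim. For the second, take $\rho=1/(1+\epsilon)$. □

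### 2.4. Extension to quadratic costs

Definitions 1 and 2 apply to the cost $\|y\|^2$, with $\omega(y)^2$ in place of $\omega(y)$. The argument of Lemma 1 now gives $h(w)=\|w\|^2/4$ for all $w$, and Proposition 1 holds with the same proof.

**Proposition 2.** *Fix $\mathcal U$.*

*(i) A formulation of $\|y\|^2$ with dimension $d$ and finite loss $\Lambda$ yields a formulation of $\|y\|$ with dimension $d$ and loss at most $\sqrt\Lambda$.*

*(ii) A formulation of $\|y\|$ with $z=0$, dimension $d$ and loss $L$ yields a formulation of $\|y\|^2$ with dimension $d+2$ and loss at most $L^2$.*

*Proof.* (i) Take $\mathcal V'=\{v\in\mathcal V:z(v)\le\Lambda\}$, $W'=W/(2\sqrt\Lambda)$ and $z'=0$. The set $W'(\mathcal V')$ lies between the open and the closed unit ball, so this is a formulation of the norm.

Let $\omega(y)=1$, and take a certificate of value $\tau>\Lambda$ for the quadratic cost. Add $\Lambda-z$ to $\lambda_0$ and divide by $2\sqrt\Lambda$. This gives a certificate of value $(\tau+\Lambda)/(2\sqrt\Lambda)$ for the norm. Let $\tau\to\Lambda$. Since $z'=0$, other values of $\omega(y)$ follow by scaling.

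(ii) Take the set $\{(av,a,a'):v\in\mathcal V,\ a\ge0,\ a'\ge a^2\}$, with the maps $2aW(v)$ and $a'$. A certificate of value $\tau$ gives one of value $\tau^2$ through

$$
\tau^2+a'-2aW(v)^\top y=2a\big(\tau-W(v)^\top y\big)+(\tau^2-2a\tau+a'),
$$

because the last term is nonnegative and affine. □

All formulations in our upper bounds have $z=0$. Both the upper and the lower bounds below therefore carry over to quadratic costs, with the losses squared.

## 3. Bounds on polynomial decision rules

We test a polynomial rule at a Gaussian point with rare, heavy-tailed perturbations. The perturbations barely change the norm of the point. However, they make the rule expensive unless it is almost quadratic along each direction $t_j$. We first need a univariate estimate.

For $\alpha>0$ define

$$
\psi_\alpha(u)=\frac2\pi\,\frac{\alpha^3}{(\alpha^2+u^2)^2},\qquad M(f)=\max_{|u|\le\alpha}|f^{(4)}(u)|.
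$$

The function $\psi_\alpha$ is a symmetric probability density with variance $\alpha^2$.

**Lemma 2.** *There is an absolute constant $C_0\ge4$ such that, for $k\ge1$, $\beta\ge C_0k\alpha$ and every even polynomial $f$ of degree at most $k$,*

$$
\alpha^4M(f)\le C\int_{-\beta}^\beta|f|\,\psi_\alpha.
$$

*Proof.* By scaling, assume $\alpha=1$. Write $f=a_0+a_2u^2+(1+u^2)^2g$ with $g$ a polynomial, and put

$$
I=\int_{-\beta}^\beta\frac{|f|}{(1+u^2)^2},\qquad N=\int_{-\beta}^\beta|g|.
$$

Then $N\le I+2(|a_0|+|a_2|)$.

Bernstein's inequality states that a polynomial $Q$ of degree at most $k$ satisfies $|Q'(u)|\le k(b^2-u^2)^{-1/2}\max_{[-b,b]}|Q|$ for $|u|<b$. The polynomial $\int_0^ug$ is bounded by $N$ on $[-\beta,\beta]$. Apply the inequality to it and its successive derivatives, with $b=\beta(1-i/10)$ for $i=0,\dots,4$. This gives

$$
|g^{(i)}(u)|\le(4k/\beta)^{i+1}N\qquad(|u|\le1,\ i=0,\dots,4). \tag{6}
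$$

Equivalence of norms on $\mathbb R^2$ and (6) give

$$
|a_0|+|a_2|\le C\int_{-1}^1\frac{|a_0+a_2u^2|}{(1+u^2)^2}\le C\big(I+8kN/\beta\big).
$$

For $C_0$ large enough, the two estimates imply $N\le CI$. Leibniz' rule and (6) now give $M(f)\le CI$. □

Let $t_1,\dots,t_m$ be unit vectors, and fix $\alpha\ge1$, $\beta\ge C_0k\alpha$, $0<\eta\le1/2$ and $r>0$. Let $G$ be a standard Gaussian vector. Independently, let each $H_j$ be zero with probability $1-\eta$, and drawn from $\psi_\alpha$ otherwise. Put

$$
Z=G+\sum_jH_jt_j,\qquad X_j=t_j^\top G+H_j,\qquad Z_j=Z-X_jt_j.
$$

The variables $X_j$ and $Z_j$ are independent, and both have symmetric laws. Moreover,

$$
\|Z_j\|\le\|G\|+\Big\|\sum_{i\ne j}H_it_i\Big\|,\qquad \mathbb E\Big\|\sum_{i\ne j}H_it_i\Big\|^2\le m\eta\alpha^2,\qquad \mathbb E\|Z_j\|^2\le n+m\eta\alpha^2. \tag{7}
$$

**Lemma 3.** *Let $\mu_1,\dots,\mu_m$ be polynomials of degree at most $k$ with $\mu_j\ge0$ and $\sum_j\mu_j\le\tau$ on $\mathbb B$. Define the random even polynomials*

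$$
f_j(u)=\frac12\,\mu_j\Big(\frac{Z_j+ut_j}{r+\beta}\Big)+\frac12\,\mu_j\Big(\frac{Z_j-ut_j}{r+\beta}\Big).
$$

*For an absolute constant $c_0>0$,*

$$
\tau\ge\sum_{j=1}^m\mathbb E\big[\mathbf 1_{\{\|Z_j\|\le r\}}\Psi(f_j)\big],\qquad\text{where}\quad
\Psi(f)=(1-\eta)\int_{-\alpha}^\alpha f\varphi+c_0\eta\alpha^4M(f).
$$

*Proof.* If $\|Z_j\|\le r$, then $f_j\ge0$ on $[-\beta,\beta]$. If also $|X_j|\le\beta$, then $Z/(r+\beta)\in\mathbb B$. Nonnegativity of the $\mu_j$, independence and symmetry give

$$
\tau\ge\sum_j\mathbb E\Big[\mathbf 1_{\{\|Z_j\|\le r\}}\int_{-\beta}^\beta f_j\cdot\big((1-\eta)\varphi+\eta\,\varphi*\psi_\alpha\big)\Big].
$$

For $|a|\le1\le\alpha$ we have $\alpha^2+(u-a)^2\le3(\alpha^2+u^2)$. Hence $\varphi*\psi_\alpha\ge\psi_\alpha/18$, and Lemma 2 completes the proof. □

We use Lemma 3 together with Taylor's formula for an even polynomial:

$$
|f(u)-a_0-a_2u^2|\le M(f)\,u^4/24\qquad(|u|\le\alpha), \tag{8}
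$$

where now $a_0=f(0)$ and $a_2=f''(0)/2$.

## 4. Case 1: box uncertainty

### 4.1. Problem formulation

After an affine change of variables, $\mathcal U=[-1,1]^m$. Comparing coefficients in (3) shows that a certificate of value $\tau$ amounts to affine functions $\mu_j$ with

$$
\mu_j(v)\ge|W(v)^\top t_j|\quad(j=1,\dots,m),\qquad W(v)^\top t_0+\sum_{j=1}^m\mu_j(v)\le\tau+z(v) \tag{9}
$$

on $\mathcal V$. The multipliers of $1\mp\zeta_j\ge0$ are $(\mu_j\pm W^\top t_j)/2$. The true value is $\omega(y)=\max_{w\in\mathbb S}\sum_{j=0}^m|w^\top t_j|$.

**Example 1 (Two conic quadratic formulations).** Let $m=n$ be a power of two. Let $t_0=0$, and let $t_1,\dots,t_n$ be orthonormal with entries $\pm1/\sqrt n$. Then $\omega(y)=\sqrt n$.

Using the norm as it stands gives $\mathcal V=\mathbb B$. Since $\mu_j(\pm t_j)\ge1$, we get $\mu_j(0)\ge1$, and so $\tau\ge n$.

Splitting it into coordinates,

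$$
\|y\|=\min_{r\ge0}\Big\{\tfrac12\sum_{i=0}^nr_i\ \Big|\ y_i^2\le r_0r_i,\ i=1,\dots,n\Big\},
$$

gives $\mathcal V=\{(w,u):w_i^2\le u_i,\ e^\top u=1\}$. This set contains $(\pm t_j,e/n)$, so again $\tau\ge n$. Both formulations lose at least $\sqrt n$. □

The *LMI formulation* writes $\|y\|$ as the largest eigenvalue of $\left(\begin{smallmatrix}0&y^\top\\y&0\end{smallmatrix}\right)$. Its dual uncertainty set is

$$
\mathcal V=\Big\{Y=\begin{pmatrix}Y_{00}&Y_{10}^\top\\Y_{10}&Y_{11}\end{pmatrix}\succeq0:\operatorname{tr}Y=1\Big\},\qquad W(Y)=2Y_{10},\qquad z=0.
$$

Its dimension is $(n+1)(n+2)/2$, and the robust counterpart of (2) is a semidefinite system of polynomial size.

Nesterov's theorem, in dual form, states that every $Q\succeq0$ has a diagonal majorant $\Delta\succeq Q$ with $\operatorname{tr}\Delta\le\frac\pi2\max_{\zeta\in\{\pm1\}^m}\zeta^\top Q\zeta$. Apply it to the Gram matrix of nonzero vectors $t_j$, and put $\delta_j=\Delta_{jj}/\sqrt{\operatorname{tr}\Delta}>0$. With $\nu=\max\|\sum_j\pm t_j\|$, we obtain

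$$
\sum_j\delta_j\le\sqrt{\pi/2}\;\nu,\qquad\sum_j\frac{t_jt_j^\top}{\delta_j}\preceq\sqrt{\pi/2}\;\nu I. \tag{10}
$$

### 4.2. Results

Part (i) of the next theorem restates Nesterov's bound in our setting. Parts (ii) and (iii) determine how large a formulation must be to improve on it.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(i) The LMI formulation has loss at most $\sqrt{\pi/2}$ on every box.*

*(ii) Let $0<\epsilon<c$ and $n\ge n_0(\epsilon)$. Every formulation with $\ln d\le c\epsilon^5\sqrt n$ has loss at least $\sqrt{\pi/2}-C\epsilon$ on the box of dimension $m=\lceil n/\epsilon^2\rceil$.*

*(iii) For $0<\epsilon<1$, some formulation with $\ln d\le C\sqrt n/\epsilon$ has loss at most $1+\epsilon$ on every box.*

*Proof.* (i) Apply (10) to the nonzero vectors among $t_0,\dots,t_m$, for which $\nu=\omega(y)$. Put

$$
\mu_j(Y)=\delta_jY_{00}+t_j^\top Y_{11}t_j/\delta_j,
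$$

and $\mu_j=0$ if $t_j=0$. Since $Y\succeq0$, we have $\mu_j\ge|W^\top t_j|$. By (10), $\sum_{j=0}^m\mu_j\le\sqrt{\pi/2}\,\omega(y)$. This gives (9).

(ii) We first bound the loss of $\mathcal F_k$ for $k\le\epsilon^4\sqrt n/C_0$. Take $t_0=0$, any unit vectors $t_1,\dots,t_m$, and a certificate (9) of value $\tau$. Apply Lemma 3 with

$$
\alpha=\epsilon^{-3},\qquad\beta=\epsilon\sqrt n,\qquad r=(1+2\epsilon)\sqrt n,\qquad\eta=\frac1{6c_0\alpha^4}.
$$

Here $m\eta\alpha^2\le C\epsilon^4n$. By (7), Markov's inequality and concentration of $\|G\|$, we have $\mathbb P(\|Z_j\|\le r)\ge1-\epsilon$ for small $\epsilon$ and large $n$.

On this event $f_j(u)\ge|u|/(r+\beta)$ for $|u|\le\beta$, because $|a+u|+|a-u|\ge2|u|$. Put $\gamma_i=\int_{-\alpha}^\alpha u^i\varphi(u)\,du$. Then $1-3/\alpha^2\le\gamma_2\le\gamma_0$, so $u_1=\sqrt{\gamma_2/\gamma_0}\le1$. Using (8) twice gives

$$
\int_{-\alpha}^\alpha f_j\varphi\ \ge\ \gamma_0(a_0+a_2u_1^2)-\frac{M(f_j)}8\ \ge\ \gamma_0f_j(u_1)-\frac{M(f_j)}6\ \ge\ \frac{\gamma_2}{r+\beta}-\frac{M(f_j)}6.
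$$

The second term of $\Psi(f_j)$ equals $M(f_j)/6$. Hence $\Psi(f_j)\ge(1-\eta)\gamma_2/(r+\beta)$, and Lemma 3 yields

$$
\tau\ge(1-C\epsilon)\,m/\sqrt n. \tag{11}
$$

Next we choose the vectors, as in Grothendieck's example. If $t$ is uniform on $\mathbb S$ and $w\in\mathbb S$, then

$$
\sqrt{2/(\pi n)}\le\mathbb E|w^\top t|\le\sqrt{2/(\pi(n-1))}. \tag{12}
$$

Draw the $t_j$ independently and uniformly from $\mathbb S$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, with independent random signs,

$$
\mathbb E\,\omega(y)\le m\sqrt{\frac2{\pi(n-1)}}+4\,\mathbb E\Big\|\sum_j\pm t_j\Big\|\le m\sqrt{\frac2{\pi(n-1)}}+4\sqrt m.
$$

Since $\sqrt m\le\epsilon m/\sqrt n$, some choice has $\omega(y)\le(\sqrt{2/\pi}+C\epsilon)m/\sqrt n$. With (11), this gives $L(\mathcal F_k,\mathcal U)\ge\sqrt{\pi/2}-C\epsilon$.

Finally, let $\ln d\le\epsilon^5\sqrt n/(2C_0)$. With $p=2m$, the degree (4) is at most $\epsilon^4\sqrt n/C_0$ for large $n$. Theorem 1 completes the proof.

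(iii) We compress a polynomial approximation of $|w^\top t|$ by a random projection, following the approximate rank argument of Lee and Shraibman (2009). Put $\gamma=\epsilon/\sqrt{\pi n/2}$.

By Jackson's theorem, some polynomial $q(u)=\sum_{l\le k}a_lu^l$ with $k\le C/\gamma$ is within $\gamma/6$ of $|u|$ on $[-1,1]$. Its Chebyshev coefficients are at most $4$ in absolute value, so $\Lambda=\sum_l|a_l|\le4(k+1)3^k$. We have $q(w^\top t)=\langle\Phi(w),\Phi'(t)\rangle$, where

$$
\Phi(w)=\big(\sqrt{|a_l|}\,w^{\otimes l}\big)_{l\le k},\qquad\Phi'(t)=\big(\operatorname{sign}(a_l)\sqrt{|a_l|}\,t^{\otimes l}\big)_{l\le k}.
$$

For $w,t\in\mathbb S$ both vectors have squared norm $\Lambda$.

Take a $(\gamma/12)$-net of $\mathbb S$ with at most $(36/\gamma)^n$ points, and write $\hat w$ for a net point nearest to $w$. By the lemma of Johnson and Lindenstrauss (1984), there is a linear map $J$ into dimension $C\Lambda^2\gamma^{-2}n\ln(36/\gamma)$ that changes every $\langle\Phi(\hat w),\Phi'(\hat t)\rangle$ by at most $\gamma/6$.

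Put $\phi(w)=J\Phi(\hat w)$. The net, the polynomial and the projection each contribute an error of at most $\gamma/6$. Hence

$$
|w^\top t|\le\langle\phi(w),J\Phi'(\hat t)\rangle+\gamma/2\le|w^\top t|+\gamma\qquad\forall w,t\in\mathbb S.
$$

The formulation $\mathcal V=\operatorname{conv}\{(w,\phi(w)):w\in\mathbb S\}$ has $\ln d\le C\sqrt n/\epsilon$. Let $\mu_j$ be $\|t_j\|$ times the middle expression at $t=t_j/\|t_j\|$, and zero if $t_j=0$. Then (9) holds with $\tau=\omega(y)+\gamma\sum_j\|t_j\|$. Averaging over $w$ and using (12) gives $\sum_j\|t_j\|\le\sqrt{\pi n/2}\,\omega(y)$. Thus $\tau\le(1+\epsilon)\omega(y)$. □

Consider the least loss, in the worst case over all boxes, among formulations of dimension at most $d_n\ge(n+1)(n+2)/2$. By Theorem 2, it tends to $\sqrt{\pi/2}$ if $\ln d_n/\sqrt n\to0$, and to $1$ if $\ln d_n/\sqrt n\to\infty$.

## 5. Case 2: budget uncertainty

### 5.1. Problem formulation

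For an integer $1\le\Gamma\le m$, let

$$
\mathcal U_\Gamma=\{\zeta:0\le\zeta\le e,\ e^\top\zeta\le\Gamma\}.
$$

Sets of this type go back to Bertsimas and Sim (2004). A certificate for $\mathcal F_k$ amounts to polynomials $\mu_0,\dots,\mu_m$ of degree at most $k$ such that, on $\mathbb B$,

$$
\mu_0\ge0,\quad\mu_j\ge0,\quad\mu_0+\mu_j\ge w^\top t_j\quad(j=1,\dots,m),\qquad w^\top t_0+\Gamma\mu_0+\sum_{j=1}^m\mu_j\le\tau. \tag{13}
$$

### 5.2. Results

In contrast to boxes, no formulation of polynomial size has a bounded loss.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for $m\ge3$.*

*(i) For $d\ge n\ge m$ there is a budget $\Gamma$ such that every formulation $\mathcal F$ of dimension at most $d$ satisfies*

$$
L(\mathcal F,\mathcal U_\Gamma)\ge\frac{c\,m^{1/6}}{(\ln d)^{1/3}(\ln m)^{1/2}}.
$$

*(ii) For all $n$ and $\Gamma$ we have $L(\mathcal F_4,\mathcal U_\Gamma)\le Cm^{1/6}$. For integers $2\le k\le\sqrt m$ we have*

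$$
L(\mathcal F_{2k\lceil\ln m\rceil},\mathcal U_\Gamma)\le Cm^{1/6}k^{-1/3}\ln m.
$$

*Proof.* Part (ii) is proved in Appendix A.

For (i), let $k$ be the degree (4) with $\epsilon=1$ and $p=2m+1$, so that $k\le C\ln d$. Put $\kappa=m^{1/6}k^{-1/3}$. By Theorem 1, it suffices to find $\Gamma$ with

$$
L(\mathcal F_k,\mathcal U_\Gamma)\ge c\kappa/\sqrt{\ln m}.
$$

We may assume that $\kappa$ exceeds a large absolute constant, since every loss is at least one. Take $\Gamma=\lfloor(mk)^{2/3}\rfloor$. Then

$$
m/\Gamma\ge\kappa^2\ge2,\qquad\Gamma/k^2\ge\kappa^4/2. \tag{14}
$$

We work in a subspace $\mathbb R^\Gamma\subseteq\mathbb R^n$ and restrict all polynomials to it.

Let $t_0=0$, and draw $t_1,\dots,t_m$ independently and uniformly from the unit sphere of $\mathbb R^\Gamma$. For a unit vector $w$ and a vertex $\zeta$ of $\mathcal U_\Gamma$, the variable $w^\top y(\zeta)$ is a sum of at most $\Gamma$ independent subgaussian terms with variance proxy $1/\Gamma$. There are at most $(m+1)^\Gamma$ vertices, and the sphere has a $\frac12$-net with at most $5^\Gamma$ points. Hence $\mathbb E\,\omega(y)\le2\sqrt{2\Gamma\ln(5m+5)}$. Fix vectors with

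$$
\omega(y)\le C\sqrt{\Gamma\ln m}. \tag{15}
$$

Some signed sum of $\Gamma$ unit vectors has norm at least $\sqrt\Gamma$, and such a sum is a difference of two values of $y(\cdot)$. Therefore $\omega(y)\ge\sqrt\Gamma/2$.

Take a certificate (13) of value $\tau$, and put $\theta=\tau/\Gamma$. Then $\mu_0\le\theta$, so $\mu_j\ge w^\top t_j-\theta$. Apply Lemma 3 in $\mathbb R^\Gamma$ with

$$
\beta=\sqrt\Gamma,\qquad r=2\sqrt\Gamma,\qquad\alpha=\frac{\sqrt\Gamma}{C_0k},\qquad\eta=\frac{\Gamma}{m\alpha^2}.
$$

By (14), $\alpha\ge1$ and $\eta\le1/2$. By (7), $\mathbb E\|Z_j\|^2\le2\Gamma$. Markov's inequality and symmetry show that, with probability at least $1/4$,

$$
\|Z_j\|\le r\quad\text{and}\quad t_j^\top Z_j\ge0.
$$

By Lemma 3, for some $j$ and some realization in this event, the polynomial $f=f_j$ satisfies $\Psi(f)\le4\tau/m$. Since $f\ge0$ on $[-\beta,\beta]$, it follows that

$$
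\int_{-1}^1f\le\frac{C\theta\Gamma}m,\qquad M(f)\le\frac{C\theta\Gamma}{m\eta\alpha^4}\le\frac{C\theta k^2}\Gamma. \tag{16}
$$

Put $u_0=6\theta\sqrt\Gamma=6\tau/\sqrt\Gamma\ge3$. We claim that $u_0\ge c\kappa$. If $u_0>\alpha$, this follows from (14). Otherwise,

$$
f(u_0)\ge\frac12\Big(\frac{u_0}{3\sqrt\Gamma}-\theta\Big)=\frac\theta2.
$$

On the other hand, (8) and equivalence of norms give $|a_0|+|a_2|\le C\big(\int_{-1}^1f+M(f)\big)$. By (8), (16) and (14),

$$
\frac\theta2\le f(u_0)\le C\theta\Big(\frac\Gamma m\,u_0^2+\frac{k^2}\Gamma\,u_0^4\Big)\le C\theta\Big(\frac{u_0^2}{\kappa^2}+\frac{u_0^4}{\kappa^4}\Big).
$$

This proves the claim. Thus $\tau\ge c\kappa\sqrt\Gamma$, and (15) completes the proof. □

The two parts match up to logarithmic factors.

**Corollary 1.** *Let $n=m\ge3$ and $d\ge(m+1)^4$. Let $L^*$ be the maximum over $\Gamma$ of the infimum of $L(\mathcal F,\mathcal U_\Gamma)$ over formulations of dimension at most $d$. Then*

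$$
\frac{c}{\sqrt{\ln m}}\ \le\ \frac{L^*}{1+(\sqrt m/\ln d)^{1/3}}\ \le\ C\ln^2m.
$$

*Proof.* The lower bound follows from Theorem 3(i) and $L^*\ge1$. For the upper bound, take the largest integer $k\le\sqrt m$ with $(m+1)^{2k\lceil\ln m\rceil}\le d$. If $k\ge2$, then $k\ge c\min\{\sqrt m,\ \ln d/\ln^2m\}$, and the second bound of Theorem 3(ii) applies. Otherwise $m=3$ or $\ln d\le C\ln^2m$, and $\mathcal F_4$ suffices. □

## 6. Conclusion and future research

For a Euclidean or quadratic recourse cost, the choice of formulation can change the quality of the dual approach by a power of the dimension. On boxes, one LMI is asymptotically optimal until the number of dual parameters reaches $\exp(\Theta(\sqrt n))$. On budget sets, every formulation of polynomial size loses a power of the number of uncertain parameters in the worst case, and quartic rules attain the best exponent.

These results have limits. The formulation must be independent of the constraint data: for a single known test instance on a box, the basis functions $|w^\top t_j|$ are exact. The lower bounds do not cover rules combined with Fourier–Motzkin elimination, or semidefinite approximations that do not arise from dual rules. The formulations in Theorems 2(iii) and 3(ii) show that the lower bounds are tight, but we do not claim that they are tractable.

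It remains open whether a semidefinite formulation of polynomial size attains the exponent $1/6$ on budget sets. Another question is what replaces Theorem 1 for costs without rotational symmetry, such as other $\ell_q$ norms.

## A. Appendix: Proof of Theorem 3(ii)

Scale the instance so that $\omega(y)=1/2$. Then $\|t_0\|\le1/2$.

**Removing the large columns.** For $S\subseteq\{1,\dots,m\}$ put $\nu(S)=\max\|\sum_{j\in S}\pm t_j\|$. If $|S|\le\Gamma$, each such sum is a difference of two values of $y(\cdot)$, so $\nu(S)\le1$. Hence $\nu(S)\le2$ for $|S|\le2\Gamma$. For disjoint sets, choosing the relative sign gives

$$
\nu(S\cup S')^2\ge\nu(S)^2+\nu(S')^2.
$$

Let $J$ be a largest set with $|J|\le2\Gamma$ and $\nu(J)^2\ge4|J|/\Gamma$; the empty set qualifies. Since $\nu(J)\le2$, we have $|J|\le\Gamma$. By maximality, every $S$ disjoint from $J$ with $|S|\le\Gamma$ satisfies $\nu(S)^2\le4|S|/\Gamma$.

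For $w\in\mathbb B$ and $j\notin J$, put $u_j=\frac12\sqrt\Gamma\,w^\top t_j$. Any $i\le\Gamma$ of the numbers $|u_j|$ sum to at most $\sqrt i$. Therefore

$$
\text{the $i$-th largest }|u_j|\text{ is at most }\min\{i,\Gamma\}^{-1/2}. \tag{17}
$$

For $j\in J$, use (10) and put $\mu_j=\frac12(\delta_j+(w^\top t_j)^2/\delta_j)$, or zero if $t_j=0$. These polynomials satisfy $\mu_j\ge|w^\top t_j|$ and sum to at most $\sqrt{\pi/2}$.

Now let $\theta>0$, and let $f$ be a polynomial with $f(u)\ge\max\{0,u-\theta\}$ on $[-1,1]$. Put $\mu_0=2\theta/\sqrt\Gamma$, and $\mu_j=2f(u_j)/\sqrt\Gamma$ for $j\notin J$. Then (13) holds with $\tau=2+2Q$, where

$$
Q=\sqrt\Gamma\,\theta+\frac1{\sqrt\Gamma}\max_{w\in\mathbb B}\sum_{j\notin J}f(u_j).
$$

It remains to choose $\theta$ and $f$.

**Degree four.** By (17), $\sum u_j^2\le1+\ln m+m/\Gamma$ and $\sum u_j^4\le2+m/\Gamma^2$. The following choices are available.

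- With $f=0$ and $\theta=1$, we get $Q=\sqrt\Gamma$.
- With $f=u^4/\theta^3$ and $\theta^4=(2+m/\Gamma^2)/\Gamma$, we get $Q\le2(2\Gamma+m/\Gamma)^{1/4}$.
- With $f=u^2/\theta$ and $\theta^2=(1+\ln m+m/\Gamma)/\Gamma$, we get $Q\le2(1+\ln m+m/\Gamma)^{1/2}$.

Use them for $\Gamma\le m^{1/3}$, for $m^{1/3}\le\Gamma\le m^{2/3}$, and for $\Gamma\ge m^{2/3}$, respectively. In each case $Q\le Cm^{1/6}$.

**Higher degree.** For $k\ge2$ and $u=\sin\phi$ with $|\phi|\le\pi/2$, define through the Fejér kernel

$$
q_k(u)=1-\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2=\frac2{k^2}\sum_{i,i'=1}^k\sin^2((i-i')\phi).
$$

This is an even polynomial in $u$ of degree $2k-2$. For an absolute constant $c_1>0$, it satisfies on $[-1,1]$

$$
c_1\min\{1,k^2u^2\}\le q_k(u)\le\min\{1,k^2u^2\},\qquad q_k(u)\ge1-\frac1{k^2u^2}. \tag{18}
$$

The upper bound follows from $|\sin l\phi|\le l|\sin\phi|$, and the last bound from the first expression for $q_k$. The last bound gives the first one when $k|u|\ge2$. When $k|u|\le2$, we have $|\phi|\le\pi/k$. For each $1\le l\le k/2$, at least $k$ pairs then have $|i-i'|=l$, and each contributes at least $4l^2u^2/\pi^2$ to the sum. This gives the first bound in the remaining range.

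Put $\kappa=m^{1/6}k^{-1/3}\ge1$, so that $m=k^2\kappa^6$. We distinguish three cases.

*Case $\Gamma\ge k^2\kappa^4$.* Here $m/\Gamma\le\kappa^2$, and the quadratic choice above gives $Q\le2(1+\ln m+\kappa^2)^{1/2}$.

*Case $k^2\kappa^2\le\Gamma\le k^2\kappa^4$.* Take $\theta=\kappa/\sqrt\Gamma\le1/k$ and $f=u^2q_k(u)/(c_1k^2\theta^3)$. By (18), $f(u)\ge u^2/\theta\ge u$ for $\theta\le u\le1$. By (17) and (18),

$$
\sum u_j^2q_k(u_j)\le1+\ln m+mk^2/\Gamma^2.
$$

Consequently,

$$
Q\le\kappa+\frac{\Gamma}{c_1k^2\kappa^3}\Big(1+\ln m+\frac{mk^2}{\Gamma^2}\Big)\le\kappa+\frac{\kappa(2+\ln m)}{c_1}.
$$

*Case $\Gamma\le k^2\kappa^2$.* If $\Gamma<16$, take $f=0$ and $\theta=1$. Otherwise put

$$
k'=\min\{k,\lfloor\sqrt\Gamma/2\rfloor\},\qquad l=\lceil\ln m\rceil,\qquad\theta=\frac{\sqrt{2l}}{k'},\qquad f=\frac{2u^2q_{k'}(u)^l}\theta.
$$

For $\theta\le u\le1$, (18) gives $q_{k'}(u)^l\ge1/2$, so $f(u)\ge u$. All but the $\Gamma$ largest $|u_j|$ satisfy $u_j^2\le1/\Gamma$, and hence $q_{k'}(u_j)^l\le4^{-l}\le1/m$. Therefore $\sum f(u_j)\le2(2+\ln m)/\theta$. Since $2\le\sqrt\Gamma/k'\le3\kappa$, we obtain

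$$
Q\le3\kappa\sqrt{2l}+2+\ln m.
$$

In all cases the degree is at most $2k\lceil\ln m\rceil$, and $Q\le C\kappa\ln m$. □
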